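\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\exn}{\mathbf{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\dar}{\delta_{AR}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rema}{Remark}

\begin{document}

\title{On recovering the wiring of well-connected neural networks with incommensurate delays from one interspike interval distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the interspike interval distribution of a single neuron reveals about the network around it. The networks are stationary, of unknown size, and consist of non-linear Poisson neurons with bounded memory and constant synaptic weights. The activation and refractory functions are smooth but unknown, and absolute refractory periods shorter than the delays are allowed. Each synaptic kernel is smooth apart from a singularity of a fixed finite order at its onset, and the delays are rationally independent. We compute the leading singularities of the interval density by integrating by parts in the hidden spike times. We deduce that, in every such network, this density determines the connected component of the recorded neuron in the graph of reciprocal connections. Among networks in which that component is 3-connected and spans the recurrent core, the density determines the whole directed wiring diagram of the core, including the one-way synapses. It also determines the delays up to time shifts of the hidden neurons, and the synaptic signs up to sign changes at those neurons. The same holds without reciprocity when the core is strongly 3-connected and contains all the feedback loops, and the delays lie in a sufficiently narrow range. The weights need not be small or generic. All the results remain true with the power spectrum in place of the interval distribution.
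\end{abstract}

{\small\textit{Keywords:} Neural networks, non-linear Poisson neuron, stationary distribution, interspike interval, hidden neurons, inverse problem.}

\section{Introduction}

Neurons communicate by brief electrical pulses, called spikes. A spike reaches each of its targets after a delay and then raises or lowers, for a while, the chance that the target fires. Through loops in the wiring, its effect can come back to the neuron that emitted it. An electrode sees very little of this traffic. One of the simplest summaries of a recording is the histogram of the intervals between successive spikes of one cell. It discards the order of the intervals and contains no spike of any other cell. We show that, for a wide class of networks, the limit of this histogram nevertheless determines how the neurons are connected.

We work with the constant-weight model of Borovkov, Decrouez and Gilson~\cite{BDG}, a non-linear Hawkes network~\cite{BM} with bounded memory and refractory periods. They established ergodicity, studied the smoothness of the stationary density and derived equations for it, which they could solve only in the simplest cases. Our starting point is that one can locate the points where a stationary density fails to be smooth without solving those equations, and that these points carry information about the wiring.

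There is a large literature relating connectivity to activity. Spectra of linear networks go back to~\cite{Haw}, and expansions of correlations over paths and diagrams are given in~\cite{Per,Ock}. Identifiability of non-linear Hawkes networks in which every neuron is observed is treated in~\cite{SRR}. Inference with hidden neurons, and the distortions that they cause, are studied in~\cite{TH,Bri}. For linear Hawkes processes, Jin and Huang~\cite{JH} identify latent components with suitable observed descendants from the cross-covariances of several observed components. Charitat, Geffray and Pouzat~\cite{CGP} propose to infer network structure from simple statistics such as the interval distribution, and in this way estimate the connection probability of a random network by simulation. Exact recovery of a hidden architecture is known for deterministic networks whose entire input--output map is available~\cite{AS,Fef,VB}. We know of no published result of that kind for the interval distribution or the spectrum of one neuron. In the related problem for a random walk on a graph, the distribution of the return time to a vertex does not determine the graph in general~\cite{Bat}.

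The idea of reading a graph from singularities located at rationally independent loop lengths comes from the inverse spectral theory of quantum graphs~\cite{GS,KN}. There one has an exact trace formula. In a non-linear network no such formula is available, and singularities also travel against the direction of the synapses, with amplitudes that may or may not cancel. These are the two difficulties that we have to overcome.

Section~\ref{secMod} describes the model and our standing assumptions. The main ones are smoothness, a singularity of finite order at the onset of each synaptic kernel, and rationally independent delays that exceed the absolute refractory period. In Section~\ref{secSing} we compute the leading singularities of the interval density and of the autocorrelation function, at any coupling strength. The tool is integration by parts with respect to jump times, due to Carlen and Pardoux~\cite{CP}. We apply it along a nested family of vector fields, which spreads the derivatives over the successive synapses of a path.

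In Section~\ref{secRec} we recover the part of the network that is joined to the recorded neuron by reciprocal connections, with no assumption on the wiring. Section~\ref{secAll} contains the main result, Theorem~\ref{Thm_main}. It recovers the directed wiring diagram of the recurrent core, together with its delays and signs up to the changes specified there. It applies when the reciprocal connections form a 3-connected graph on the core. It also applies when the core is strongly 3-connected and contains all the feedback loops, and the delays are close to each other. These are uniqueness theorems for exact distributions. We do not recover the magnitudes of the weights, and we give no bound on the length of recording required.

\section{Network dynamics and the observed distributions}
\label{secMod}

A network $\Net$ consists of neurons $1,\ldots,N$, of which neuron~1 is recorded. Let $\{T_{j,n}\}$ be the spike times of neuron $j$, and let $T_i(t)$ be the time of the last spike of neuron $i$ strictly before~$t$. The synaptic influx and the firing intensity of neuron $i$ are
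\begin{equation}
\label{int}
\begin{split}
J_i(t)&:=v_i+\sum_{j\le N}W_{ij}\sum_{n:\,T_{j,n}<t}\epsilon_{ij}(t-T_{j,n}),\\
\lambda_i(t)&:=\varsigma_i(J_i(t))\,r_i(t-T_i(t)).
\end{split}
\end{equation}
When $i\ne j$ and $W_{ij}\neq0$, we say that there is a \emph{synapse} $e=(j\to i)$. An external Poisson source is a neuron with no inputs and $r_i\equiv1$. Neurons from which no directed path leads to neuron~1 have no effect on it, and we assume that they have been deleted.

Fix an integer $m\ge1$ for the whole paper and put $\nu:=m+1$. We call a network \emph{admissible} if the following conditions hold for some $0\le\dar<\Theta<\infty$.

\begin{itemize}
\item[(A1)] Each activation function $\varsigma_i$ is $C^\infty$ and is bounded, as is each of its derivatives. Moreover, $\inf\varsigma_i>0$ and $\varsigma_i'>0$.
\item[(A2)] Each refractory function $r_i:[0,\infty)\to[0,1]$ is $C^\infty$, is positive on $(\dar,\infty)$ and equals 1 on $[\Theta,\infty)$.
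\item[(A3)] The kernels $\epsilon_{ij}\ge0$ vanish on $[\Theta,\infty)$, and $\epsilon_{ii}$ is $C^\infty$ on $[0,\infty)$. Each synapse $e=(j\to i)$ has a \emph{delay} $d_e>\dar$ such that $\epsilon_{ij}$ vanishes on $(-\infty,d_e]$, is $C^\infty$ on $[d_e,\infty)$, and has a zero of exact order $m$ at $d_e+$.
\item[(A4)] The delays $d_e$ are linearly independent over $\Q$.
\end{itemize}

We put $w_e:=W_{ij}\epsilon_{ij}^{(m)}(d_e+)$, which has the sign of $W_{ij}$. The case $m=1$ covers the usual alpha function and difference of exponentials, smoothly cut off at large times. The function $r_i$ may vanish on $[0,\dar]$, which models an absolute refractory period. Condition (A4) holds almost surely if the delays have a joint density.

As the intensities and the memory are bounded, the network has a unique stationary version~\cite{BM,BDG}. Let $\rho>0$ be the stationary firing rate of neuron~1. Under the Palm distribution given a spike of neuron~1 at time~0, let $F$ be the law of the time of its next spike, and let $U(B)$ be the mean number of its spikes in $B\subset(0,\infty)$. Thus $F$ is the \emph{interspike interval distribution}, and $U$ is the \emph{autocorrelation measure}, which is determined by the power spectrum. Throughout, $M$ denotes one fixed choice of $F$ or~$U$.

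The \emph{core} of the network consists of the neurons that can be reached from neuron~1 by directed paths, neuron~1 included, and of the synapses between them. It is strongly connected. Join two neurons by an undirected edge if there are synapses between them in both directions. The connected component of neuron~1 in the resulting graph is the \emph{reciprocal graph}~$R$. It is contained in the core.

A \emph{circulation} is an integer vector $\gamma=(\gamma_e)$, indexed by the synapses, whose inflow and outflow agree at each neuron. Set
\[
|\gamma|:=\sum_e|\gamma_e|,\qquad \ell(\gamma):=\sum_e\gamma_ed_e .
\]
By (A4), $\gamma$ is determined by $\ell(\gamma)$. We use the same notation for other integer vectors, and identify directed paths and cycles with their indicator vectors. Let $Z_0$ be the group of circulations supported on the core. As the core is strongly connected, $Z_0$ is generated by its directed cycles.

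Finally, a \emph{site} is a pair $(i,s)$ of a neuron and a time. For each synapse $e=(j\to i)$ and each $s\in\R$, draw a \emph{link} from $(j,s)$ to $(i,s+d_e)$. A walk may use links forwards or backwards. Let $\dist(t)\le\infty$ be the least number of steps in a walk from $o:=(1,0)$ to $(1,t)$, and call a walk that attains this number a \emph{geodesic}. For any walk from $o$ to $(1,t)$, the net numbers of forward traversals of the synapses form a circulation $\gamma$ with $\ell(\gamma)=t$. Hence
\begin{equation}
\label{distnorm}
\dist(\ell(\gamma))\ge|\gamma| .
\end{equation}
A walk to $(1,\ell(\gamma))$ with exactly $|\gamma|$ steps uses each synapse $e$ exactly $|\gamma_e|$ times, in the direction given by the sign of~$\gamma_e$.

\section{Singularities of the interval distribution}
\label{secSing}

Let $P$ be a geodesic from $o$ to $(1,t)$, $t>0$, and let $b(P)$ be the number of its backward steps. For a site $u\in P$, let $\kappa(u)\in\{0,1,2\}$ be the number of links of $P$ that point to~$u$. Sites with $\kappa(u)=2$ are called \emph{sinks}.

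For a set $S$ of sinks, let $\exn_S$ be the expectation for the network in which extra spikes are imposed at the sites of $P\setminus S$. This network is stationary until the first imposed spike and follows~\eqref{int} throughout, the imposed spikes counting like any others. Let $H_t$ be the indicator of the event that neuron~1 has no spike in $(0,t)$ if $M=F$, and let $H_t:=1$ if $M=U$. Put
\begin{equation}
\label{amp}
a(P):=\sum_S(-1)^{|S|}\,\exn_S\biggl[H_t\prod_{u=(i,s)\in P}\varsigma_i^{(\kappa(u))}(J_i(s))\,r_i(s-T_i(s))\biggr],
\end{equation}
the sum being over all sets of sinks of~$P$. Derivatives of $M$ are understood in the sense of distributions, and $\delta_t$ is the unit mass at~$t$.

\begin{thm}
\label{Thm_sing}
Let the network be admissible, let $t>0$, and let $n$ be an integer with $1\le n\le\dist(t)$. In a neighbourhood of $t$,
\[
M^{(\nu n)}=A\,\delta_t+\text{a bounded function}.
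\]
If $n<\dist(t)$, then $A=0$. If $n=\dist(t)$, then
\begin{equation}
\label{A}
A=\frac1\rho\sum_P(-1)^{\nu b(P)}a(P)\prod_{e\in P}w_e ,
\end{equation}
where the sum is over the geodesics from $o$ to $(1,t)$ and the product is over the $n$ steps of~$P$.
\end{thm}

Define the \emph{order} $\ord(t)\le\infty$ as the least $n\ge1$ such that $M^{(\nu n)}$ is not a bounded function in any neighbourhood of~$t$. It depends on $M$ only.

Call a geodesic \emph{clean} if it has no sinks, visits neuron~1 only at its ends, and any two of its sites on the same neuron are more than $\dar$ apart in time. Let $D_i$ be the least total delay of a directed path from neuron $i$ to neuron~1, with $D_1:=0$.

\begin{cor}
\label{Cor}
In an admissible network, the following hold for $t>0$.
\begin{itemize}
\item[(i)] $\ord(t)\ge\dist(t)$.
\item[(ii)] If $\dist(t)<\infty$ and all geodesics to $(1,t)$ are clean, then $\ord(t)=\dist(t)$.
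\item[(iii)] If $\dist(t)<\infty$ and every geodesic to $(1,t)$ contains a site $(i,s)$ with $s+D_i>t$, then $\ord(t)>\dist(t)$.
\end{itemize}
\end{cor}

\begin{rema}
For a geodesic with sinks, \eqref{amp} is an alternating sum involving $\varsigma_i''$, and it has no definite sign. We never assume that such a sum is non-zero. This is why our results hold for all values of the weights.
\end{rema}

\begin{proof}[Proof of Theorem~\ref{Thm_sing}]
Below, $C$ denotes constants that do not depend on $p$, $q$, $\eta$ or~$\varphi$.

\emph{Step 1: an integral representation.} Fix $T>t+(n+1)\Theta+2$, and equip $\Sigma:=\{1,\ldots,N\}\times(-T,T)$ with Lebesgue measure on each time axis. For a finite set $x\subset\Sigma$ and a site $a\in\Sigma$, let $\lambda(a|x)$ be the intensity~\eqref{int} at $a$, computed from the spikes $x\cup\{o\}$ and the stationary past up to time~$-T$. For a smooth function $\varphi$ with compact support in $(0,T)$, put
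\[
G_\varphi(x):=\sum_{(1,s)\in x}\varphi(s)H_s(x).
\]
Campbell's formula and the likelihood formula for a point process with given intensity~\cite{DVJ} yield
\[
\rho\int\varphi\,dM=\exn\sum_{p\ge0}\frac1{p!}\int_{\Sigma^p}G_\varphi(x)\prod_{a\in x\cup\{o\}}\lambda(a|x)\,
\exp\Bigl\{-\int_\Sigma\lambda(b|x)\,db\Bigr\}dx ,
\]
where the expectation is over the past. Expanding the exponential, we obtain
\begin{equation}
\label{rep}
\rho\int\varphi\,dM=\exn\sum_{p,q\ge0}\frac{(-1)^q}{p!\,q!}\int_{\Sigma^{p+q}}G_\varphi(x)\Lambda(x,y)\,dx\,dy,
\end{equation}
where
\[
\Lambda(x,y):=\prod_{a\in x\cup y\cup\{o\}}\lambda(a|x)\le C^{1+p+q}.
\]
Call the points of $x\cup\{o\}$ \emph{real} and those of $y$ \emph{virtual}. Virtual points receive input but send none.

Let $\theta_\eta$ be a smooth probability density supported in $[-\eta,\eta]$, where $\eta$ is smaller than all the delays. Define $\Lambda_\eta$ in the same way as $\Lambda$, but with each synaptic kernel replaced by its convolution with~$\theta_\eta$. The law of the past is left unchanged. By dominated convergence, the right-hand side of~\eqref{rep} is the limit, as $\eta\to0$, of the same expression with $\Lambda_\eta$.

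For $e=(j\to i)$, write $h_e:=W_{ij}\,\epsilon_{ij}*\theta_\eta$. By (A3), uniformly in $\eta$ and $s$,
\begin{equation}
\label{moll}
h_e^{(k)}(s)=O(1)\quad(k<\nu),\qquad h_e^{(\nu)}(s)=w_e\,\theta_\eta(s-d_e)+O(1).
\end{equation}
On the set $|s-d_e|>\eta$, the derivatives of each order are uniformly bounded.

\emph{Step 2: nested cut-offs.} Let $B_k$ be the finite set of sites that can be reached from $(1,t)$ in at most $k$ steps. Then $o\notin B_{n-1}$. Choose $0<\varepsilon<1/(10n)$ so small that distinct sites of $B_n\cup\{o\}$ on the same neuron are more than $10n\varepsilon$ apart, and that $\dist(s)>n$ whenever $0<|s-t|<2\varepsilon$. From now on, $\eta<\varepsilon/n$ and $\varphi$ is supported in $I:=(t-\varepsilon,t+\varepsilon)$.

Let $B_k[u]$ be the set of sites obtained from those of $B_k$ by time shifts of absolute value less than~$u$. For $0\le k<n$, choose a smooth function $\chi_k$ on $\Sigma$ such that
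\[
\chi_k=1\ \text{ on }\ B_k[(3k+1)\varepsilon],\qquad \supp\chi_k\subset B_k[(3k+2)\varepsilon].
\]
Every $\chi_k$ equals 1 on $\{1\}\times I$ and vanishes near~$o$.

Call a pair of points $a=(j,s)$, $b=(i,s')$ \emph{tight} if $a$ is real, $e=(j\to i)$ is a synapse, and $|s'-s-d_e|<\varepsilon$. Its \emph{level} is the least $k$, if there is one, for which $a$ or $b$ lies in $\supp\chi_k$. We need two facts.

(P1) \emph{If $l$ is not the level of a tight pair $(a,b)$, then $\chi_l$ is constant near $a$ and near $b$, with the same value.} Indeed, if there is no level or $l$ is below it, then $\chi_l$ vanishes near both points. If the level is $k<l$, then both points lie in $B_{k+1}[(3k+3)\varepsilon]$, an open set on which $\chi_l=1$.

(P2) \emph{Tight pairs with distinct levels form a forest.} Suppose that some of them formed a cycle, and take the pair of least level $k$ on it. One of its points lies in $\supp\chi_k$. The other pair of the cycle containing that point then has level at most $k$, a contradiction.

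\emph{Step 3: integration by parts.} Writing $s_a$ for the time of the point $a$, put
\[
V_k:=\sum_{a\in x\cup y}\chi_k(a)\frac{\partial}{\partial s_a},\qquad
\widetilde V_k:=V_k+\sum_{a\in x\cup y}\chi_k'(a).
\]
Up to a null set, divide $\Sigma^{p+q}$ into cells by fixing the neuron of each point and the order of the points, including $o$, on each time axis. On a cell, $G_\varphi$ and $\Lambda_\eta$ are smooth with bounded derivatives.

The flow of $V_k$ acts on each time axis by an increasing diffeomorphism that fixes $o$ and the ends of the axis. It therefore preserves each cell, and integration by parts along $V_k$ produces no boundary terms. Moreover, $V_kG_\varphi=G_{\varphi'}$ for every~$k$. Using each field $\nu$ times, we get
\begin{equation}
\label{ibp}
(-1)^{\nu n}\int G_{\varphi^{(\nu n)}}\Lambda_\eta\,dx\,dy
=\int G_\varphi\,\widetilde V_0^{\,\nu}\cdots\widetilde V_{n-1}^{\,\nu}\Lambda_\eta\,dx\,dy .
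\end{equation}

\emph{Step 4: the terms that stay bounded.} Expand the right-hand side of~\eqref{ibp} by the product and chain rules. Also split $G_\varphi$ into its summands, and denote by $z$ the point at which $\varphi$ is evaluated. This gives at most $C(1+p+q)^C$ terms. Contributions of the past to the influxes are never differentiated, by the choice of~$T$.

When $V_l$ differentiates a kernel factor $h_e^{(k)}(s_b-s_a)$, it produces the factor $\chi_l(b)-\chi_l(a)$, which we keep in one piece. By (P1), for a tight pair this factor vanishes together with all its derivatives unless $l$ is the level of the pair. Thus, in a non-zero term, a kernel factor of a tight pair has been differentiated at most $\nu$ times. If it has been differentiated $\nu$ times, it has used all the copies of the field corresponding to its level.

Now apply~\eqref{moll}. Each term becomes a product of $\varphi(s_z)$, a function bounded by $C^{1+p+q}$, and at most $n$ factors $\theta_\eta(s_b-s_a-d_e)$. Wherever the term is non-zero, these factors belong to tight pairs with distinct levels. By (P2), the pairs form a forest.

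Suppose that the forest does not connect $z$ to~$o$. Root its trees so that neither $z$ nor $o$ is a non-root vertex, and integrate over the non-root points, starting from the leaves. Each factor $\theta_\eta$ contributes at most~1, so the integral of the term is at most $C^{1+p+q}\|\varphi\|_{L^1}$ in absolute value. Summed with the weights in~\eqref{rep}, all such terms contribute at most $C\|\varphi\|_{L^1}$.

\emph{Step 5: the remaining terms.} Suppose that the forest contains a chain from $o$ to~$z$. The points of the chain lie within $n\eta<\varepsilon$ of the sites of a walk of at most $n$ steps from $o$ to a site $(1,s)$ with $|s-t|<2\varepsilon$. By the choice of $\varepsilon$, we have $s=t$. Such terms therefore occur only if $\dist(t)=n$, and then the chain has $n$ pairs and follows a geodesic $P=(u_0,\ldots,u_n)$, with $u_0=o$.

All $\nu n$ derivatives are now spent on the $n$ kernel factors of the chain. For a given chain there is exactly one such term. Near $u_l$, the function $\chi_k$ equals 1 if $n-l\le k$ and equals 0 otherwise. So the step from $u_{l-1}$ to $u_l$ is differentiated by $V_{n-l}$. It contributes $w_e\theta_\eta$ if it is forward, and $(-1)^\nu w_e\theta_\eta$ if it is backward. By the chain rule, the activation function at the point near $u$ is differentiated $\kappa(u)$ times.

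The ends of the chain are real, and so is every point from which a link leaves. A sink may be real or virtual, and in the latter case it carries the sign $-1$ from~\eqref{rep}. Let $S$ be the set of virtual sinks.

Let $\eta\to0$. For almost every position of the other points, the remaining factors converge to a function that is continuous in the times of the chain at~$P$. By dominated convergence, the chain is therefore pinned to $P$, and $\varphi(s_z)$ becomes~$\varphi(t)$. The number of ways to choose the labelled points of the chain turns $p!\,q!$ into the factorials of the numbers of the other real and virtual points. Summing over the other virtual points restores the exponential. Together with the intensities at the other real points, it gives the likelihood of those points in the network with spikes imposed at $P\setminus S$. Hence these terms converge in total to $\rho A\varphi(t)$, with $A$ given by~\eqref{A}.

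We have shown that
\[
\Bigl|(-1)^{\nu n}\int\varphi^{(\nu n)}dM-A\varphi(t)\Bigr|\le C\|\varphi\|_{L^1}
\]
for all test functions $\varphi$ on~$I$. Thus $M^{(\nu n)}-A\delta_t\in L^\infty(I)$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor}]
Part (i) is immediate.

(ii) For a clean geodesic, \eqref{amp} has a single term, with a non-negative integrand. The integrand is positive when there are no spikes in $(-T,T)$ other than the imposed ones, which is an event of positive probability. So $a(P)>0$. Write $t=\ell(\gamma)$ and $n=\dist(t)$. All the geodesics have the same number $b(P)=(n-\sum_e\gamma_e)/2$ of backward steps, and each uses the synapse $e$ a number of times that has the parity of~$\gamma_e$. The terms of~\eqref{A} therefore have a common sign, and $A\ne0$.

(iii) Call $s+D_i$ the \emph{height} of the site $(i,s)$. Since $D_j\le d_e+D_i$ for $e=(j\to i)$, the height does not decrease along a link. Let $u$ be a site of greatest height on a geodesic $P$, chosen to be the latest in time among such sites. No link of $P$ leaves~$u$. The ends of $P$ have heights $0$ and $t$, so $u$ is not one of them. Hence $u$ is a sink.

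By (A3), a spike can affect the values of $J_i$ and $T_i$ only at sites of strictly greater height. Construct the networks with and without the imposed spike at $u$ by thinning the same Poisson process. By induction over the points of that process, the two networks have the same values of $J_i$ and $T_i$ at all sites no higher than~$u$, and the same value of~$H_t$. So, for $u\notin S$, the terms of~\eqref{amp} indexed by $S$ and $S\cup\{u\}$ cancel. Thus $a(P)=0$ for every geodesic, and $A=0$.
\end{proof}

Consider a directed closed walk in the network that starts at neuron~1 and returns to it only at the last step. We call its circulation $\gamma$ an \emph{echo}. By~\eqref{distnorm} and the sentence following it, $\dist(\ell(\gamma))=|\gamma|$, and all the geodesics consist of forward steps and enter neuron~1 once. Since the delays exceed $\dar$, they are clean. Hence, for every echo,
\begin{equation}
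\label{echo}
\ord(\ell(\gamma))=|\gamma|,\qquad \sgn A=\prod_e(\sgn w_e)^{\gamma_e}.
\end{equation}

\section{Recovering the reciprocal connections}
\label{secRec}

From now on we compare two networks $\Net$ and $\Net'$. Apart from the integer $m$, they need have nothing in common. Quantities related to $\Net'$ carry primes.

\begin{thm}
\label{Thm_rec}
Let $\Net$ and $\Net'$ be admissible networks with $M=M'$. Then there is an isomorphism of $R$ onto $R'$ that fixes neuron~$1$ and preserves the round-trip delay of every edge. In particular, if every synapse in both networks is reciprocated, their wiring diagrams are isomorphic.
\end{thm}

Assume that $M=M'$. For a circulation $\gamma$ of $\Net$, let $\gamma'$ denote the circulation of $\Net'$ with $\ell'(\gamma')=\ell(\gamma)$, if there is one. By (A4), the map $\gamma\mapsto\gamma'$ is well defined, additive and injective on its domain. If $\gamma$ is an echo, then \eqref{echo} and Corollary~\ref{Cor}(i) show that $\gamma'$ exists and
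\begin{equation}
\label{compare}
|\gamma'|\le\dist'(\ell(\gamma))\le|\gamma| .
\end{equation}

\begin{lem}
\label{Lem_cyc}
For every directed cycle $c$ in the core of $\Net$, the circulation $c'$ exists and $|c'|\le|c|$. In particular, $\gamma'$ exists for all $\gamma\in Z_0$.
\end{lem}

\begin{proof}
If $c$ passes through neuron~1, it is an echo. Otherwise, take an echo $\gamma$ that visits a neuron of~$c$. Then $\gamma+kc$ is an echo for every $k\ge0$. So $c'$ exists, and $|\gamma'+kc'|\le|\gamma|+k|c|$ by~\eqref{compare}. Divide by $k$ and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_rec}]
For an edge $f$ of $R$, let $z_f$ be the directed cycle formed by its two synapses. By Lemma~\ref{Lem_cyc}, its image is a non-zero circulation of norm at most~2 with positive value of~$\ell'$. It is therefore the cycle $z_{f'}$ of a reciprocal pair $f'$ of $\Net'$, with the same round-trip delay.

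Call a set $B$ of edges of $R$ a \emph{branch} if it is connected and exactly one of its edges contains neuron~1. An Euler tour shows that $\sum_{f\in B}z_f$ is then an echo. By~\eqref{compare}, $\Net'$ has a closed walk from neuron~1 with at most $2|B|$ steps and with circulation $\sum_{f\in B}z_{f'}$. This walk can use no other synapses, so $\{f':f\in B\}$ is connected and contains neuron~1.

Every edge of $R$ lies in a branch, and an edge at neuron~1 is a branch on its own. Hence $f\mapsto f'$ sends edges of $R$ to edges of $R'$, and edges at neuron~1 to edges at neuron~1. Exchanging the two networks, we see that it is a bijection that preserves branches in both directions.

Next, let $K$ be a cycle of $R$ with $k\ge3$ edges, and let $c_+,c_-$ be its two orientations. Then
\[
c_+'+c_-'=\sum_{f\in K}z_{f'},\qquad |c_\pm'|\le k .
\]
The sum has norm $2k$, so the triangle inequality is an equality in every coordinate. Thus $c_+'$ is a vector of zeros and ones, supported on the synapses of the edges $f'$, $f\in K$. By injectivity, it is not a sum of cycles~$z_{f'}$. It therefore contains a directed cycle of length at least~3, and so the image of $K$ contains a cycle of~$R'$. By symmetry, the preimage of that cycle contains a cycle, which must be $K$ itself. Consequently,
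\begin{equation}
\label{orient}
\text{the image of $K$ is a cycle, and $c_+'$ is one of its two orientations.}
\end{equation}

It follows that a spanning tree $Y$ of $R$ is sent to a spanning tree $Y'$ of~$R'$. The path in $Y$ that starts at neuron~1 and ends with the edge $f$ is the smallest branch inside $Y$ that contains~$f$, and likewise in~$Y'$. Hence the bijection of edges induces an isomorphism of the rooted trees $Y$ and~$Y'$. Any other edge $f$ of $R$ forms a cycle with the path in $Y$ between its ends. By~\eqref{orient}, $f'$ forms a cycle with the image of that path, and so it joins the images of those ends. The isomorphism of trees is thus an isomorphism of $R$ onto~$R'$.
\end{proof}

\section{Recovering the directed wiring diagram}
\label{secAll}

Recall that a graph with at least four vertices is \emph{3-connected} if it remains connected after the deletion of any set of at most two vertices. A directed graph is \emph{strongly 3-connected} if the same holds with strong connectivity. We consider two classes of networks. In the second, $L\ge2$ is an integer and $d>0$.

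\begin{itemize}
\item[(R)] The reciprocal graph $R$ contains every neuron of the core and is 3-connected.
\item[(D)] The core is strongly 3-connected and contains every directed cycle of the network. The directed cycles with at most $L$ synapses span $Z_0$ over $\Q$, and all the delays lie in $\bigl[d,\frac{L+1}{L-1}\,d\bigr)$.
\end{itemize}

\begin{thm}
\label{Thm_main}
Let $\Net$ and $\Net'$ be admissible networks with $M=M'$. Suppose that both satisfy {\rm(R)}, or that both satisfy {\rm(D)} with the same $L$ and~$d$. Then their cores have the same number of neurons and, after a renumbering that fixes neuron~$1$:
\begin{itemize}
\item[(a)] the cores have the same synapses, with the same directions;
\item[(b)] there are real numbers $\tau_i$, with $\tau_1=0$, such that $d_e'=d_e+\tau_i-\tau_j$ for every synapse $e=(j\to i)$ of the core;
\item[(c)] there are signs $\sigma_i=\pm1$ such that $\sgn W_{ij}'=\sigma_i\sigma_j\sgn W_{ij}$ for every such synapse.
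\end{itemize}
If $\Net$ is strongly connected and satisfies {\rm(R)}, then every admissible network $\Net'$ with $M'=M$ satisfies {\rm(R)} automatically.
\end{thm}

\begin{rema}
Condition (R) places no restriction on the one-way synapses, on the spread of the delays, or on the distance of the hidden neurons from the recorded one. Reciprocal connections are common in cortical circuits~\cite{Song}. Condition (D) requires no reciprocal connections, and its spanning requirement always holds when $L$ is at least the number of neurons in the core.
\end{rema}

\begin{rema}
\label{Rem_Dale}
Suppose that (R) holds and that both networks obey Dale's law: all the synapses leaving a given neuron have the same sign. Then (c) gives $\sigma_i=\sigma_k$ whenever $i$ and $k$ have a common neighbour in~$R$. If $R$ has an odd cycle, any two of its neurons are joined by a walk of even length, so $\sigma$ is constant. In that case $M$ determines which neurons of the core are inhibitory.
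\end{rema}

Reversing all the synapses leaves the lengths of the echoes unchanged. The next lemma uses causality to exclude this ambiguity. For a circulation $\gamma$, let $\gamma^{\mathsf T}$ be the vector that gives to $i\to j$ the value that $\gamma$ gives to $j\to i$.

\begin{lem}
\label{Lem_rev}
Let $M=M'$, and let some neurons of $\Net$ be identified with neurons of $\Net'$, the recorded neurons corresponding to each other. Let $\Gamma$ be a set of synapses of $\Net$ between these neurons. Suppose that, for some $j\ne k$, it contains $j\to1$, $k\to1$, and directed paths from $j$ to $k$ and from $k$ to $j$ that avoid neuron~$1$. Then it is impossible that $\Net'$ contains the reversals of all the synapses of $\Gamma$ and that $\gamma'=\gamma^{\mathsf T}$ for all circulations $\gamma$ supported on~$\Gamma$.
\end{lem}

\begin{proof}
Let $Q$ be the path from $k$ to $j$, and put $\gamma:=Q+(j\to1)-(k\to1)$. Define $\tilde\gamma$ in the same way with $j$ and $k$ exchanged. The sum $\ell(\gamma)+\ell(\tilde\gamma)$ is the total delay of the two paths, which exceeds~$2\dar$. We may therefore assume that $t:=\ell(\gamma)>\dar$.

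The support of $\gamma$ is a simple cycle through neuron~1, so there is just one geodesic to $(1,t)$. It goes backwards to $k$, and then forwards through $j$ to neuron~1. It is clean, and so $\ord(t)=|\gamma|$.

If $\gamma'=\gamma^{\mathsf T}$, the only geodesic in $\Net'$ also has $|\gamma|$ steps. It goes forwards from neuron~1 through $j$ to $k$, and then backwards to neuron~1. Its site on neuron $k$ is later than~$t$. Corollary~\ref{Cor}(iii) gives $\ord(t)>|\gamma|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_main}, parts (a) and (b), under {\rm(R)}]
Identify $R$ with $R'$ by the isomorphism constructed in the proof of Theorem~\ref{Thm_rec}. Let $Z_R$ be the group of circulations supported on the synapses of~$R$. It is generated by the $z_f$ and the oriented cycles of~$R$. In Steps 1 and~2 we use (R) only for~$\Net$.

\emph{Step 1: $\gamma'=\gamma$ on $Z_R$.} The map fixes each $z_f$, so it acts linearly on the quotient of $Z_R$ by these cycles. This quotient is the group of integer flows of the undirected graph~$R$. By~\eqref{orient}, every cycle of $R$ is an eigenvector, with eigenvalue~$\pm1$.

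A cycle, together with a path that joins two of its vertices and is otherwise disjoint from it, contains three cycles. They are linearly dependent but pairwise independent, so their eigenvalues agree. Now $R$ can be built from a cycle by adding paths with distinct ends, all the intermediate graphs being 2-connected~\cite{Die}. The ends of each new path lie on a common cycle of the previous graph. By induction, all the cycles have the same eigenvalue.

Thus either $\gamma'=\gamma$ on $Z_R$ or $\gamma'=\gamma^{\mathsf T}$ on~$Z_R$. Neuron~1 has at least two neighbours in $R$, and $R$ remains connected without it. Lemma~\ref{Lem_rev} therefore excludes the second possibility.

\emph{Step 2: the ends of one-way synapses.} Let $e=(j\to i)$ be a synapse of the core that is not reciprocated. By Menger's theorem, $R$ contains three internally disjoint paths $Q_1,Q_2,Q_3$ from $i$ to $j$, which we regard as directed paths. By Step~1, the vector
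\[
\xi:=(e+Q_k)'-Q_k
\]
does not depend on~$k$. It is not supported on the synapses of $R$, since otherwise Step~1 and injectivity would give $e+Q_k\in Z_R$.

Write $\xi=\xi_0+\xi_1+\xi_2+\xi_3$, where $\xi_k$ is the restriction of $\xi$ to $Q_k$ for $k\ge1$. Then $|\xi_0|\ge1$. Lemma~\ref{Lem_cyc} gives
\[
|Q_k|+1\ge|\xi+Q_k|\ge|Q_k|+|\xi|-2|\xi_k|,\qquad k=1,2,3.
\]
Adding these inequalities, we get $|\xi|+2|\xi_0|\le3$, so that $|\xi|=|\xi_0|=1$. As $\xi+Q_k$ is a circulation, $\xi$ is either $(j\to i)$ or $-(i\to j)$. Hence $\Net'$ has a one-way synapse between the same two neurons. We call $e$ \emph{kept} in the first case and \emph{flipped} in the second. The synapses of $R$ count as kept.

The group $Z_0$ is generated by $Z_R$ and the cycles $e+Q_1$. So, for $\gamma\in Z_0$, one obtains $\gamma'$ by replacing each flipped synapse with minus its reversal.

This proves the last assertion of the theorem. Indeed, if $\Net$ is strongly connected, all its circulations lie in~$Z_0$. By Lemma~\ref{Lem_cyc} with the networks exchanged, each directed cycle in the core of $\Net'$ is then the image of an element of $Z_0$, and so it visits only neurons of~$R$. Thus $\Net'$ satisfies~(R).

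\emph{Step 3: the directions of one-way synapses.} Now both networks satisfy~(R). By Step~2 and symmetry, the two cores differ at most by flips. Let $\tilde d_e$ be the delay of the counterpart of $e$ in $\Net'$, taken with a minus sign if $e$ is flipped. Then $\sum_e\gamma_e(\tilde d_e-d_e)=0$ for all $\gamma\in Z_0$. Hence there are numbers $\tau_i$, with $\tau_1=0$, such that
\begin{equation}
\label{gauge}
\tilde d_e=d_e+\tau_i-\tau_j\qquad\text{for all }e=(j\to i)\text{ in the core}.
\end{equation}
The map $(i,s)\mapsto(i,s+\tau_i)$ therefore matches the links of the two cores, if their directions are ignored. It remains to show that no synapse is flipped.

Fix a neuron $i\neq1$ of the core. Consider the directed paths of least total delay from 1 to $i$ and from $i$ to~1. They lie in the core and are unique by~(A4). Together they form an echo $\gamma$. Put $t:=\ell(\gamma)$. Every geodesic to $(1,t)$ is a directed walk through neuron $i$ with total delay $t$, and so it consists of these two paths. The geodesic is thus unique, and it contains the site $(i,t-D_i)$.

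Its image in $\Net'$ has $|\gamma|=|\gamma'|$ steps. Any walk to $(1,t)$ in $\Net'$ with that many steps stays on the support of $\gamma'$, and so it is the image of a geodesic of~$\Net$. Hence the geodesic in $\Net'$ is unique too, and it contains $(i,t-D_i+\tau_i)$. Since $\ord(t)=|\gamma|$, Corollary~\ref{Cor}(iii) applied to $\Net'$ forces $D_i'\le D_i-\tau_i$. Exchanging the networks gives the opposite inequality, so
\begin{equation}
\label{DD}
D_i'=D_i-\tau_i\qquad\text{for all neurons $i$ of the core}.
\end{equation}

Suppose that $e=(j\to i)$ is flipped. In $\Net$ we have $D_j\le d_e+D_i$, and in $\Net'$ we have $D_i'\le-\tilde d_e+D_j'$. By \eqref{gauge} and~\eqref{DD}, the latter inequality reads $D_j\ge d_e+D_i$. So equality holds, and $e$ is the first synapse of the quickest path from $j$ to~1 in~$\Net$.

The counterpart of this path in $\Net'$ is an integer vector with a negative entry. The value of $\ell'$ on it is $D_j-\tau_j=D_j'$, which is also the value of $\ell'$ on the quickest directed path from $j$ to~1 in~$\Net'$. This contradicts~(A4). So no synapse is flipped, which proves (a), and \eqref{gauge} becomes~(b).
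\end{proof}

Under (D) we pass from circulations to the graph, as in the Torelli theorem for graphs~\cite{CV,SW}. We use the following theorem of Whitney~\cite{Whi} (see~\cite[Section~5.3]{Oxl}): a bijection between the edge sets of two loopless 3-connected multigraphs that preserves cycles in both directions is induced by an isomorphism.

\begin{proof}[Proof of Theorem~\ref{Thm_main}, parts (a) and (b), under {\rm(D)}]
Let $c$ be a directed cycle with $l\le L$ synapses. By Lemma~\ref{Lem_cyc}, $|c'|\le l$. If $c'$ had a negative entry, we would have
\[
\ell'(c')<(l-1)\,\frac{L+1}{L-1}\,d-d\le ld\le\ell(c),
\]
which is impossible. So $c'$ is a sum of directed cycles, and these lie in the core of~$\Net'$. Applying Lemma~\ref{Lem_cyc} to them gives $|c|\le|c'|$. Thus $c$ and $c'$ have the same sum of coordinates. By the spanning assumption, so do $\gamma$ and $\gamma'$ for every $\gamma\in Z_0$.

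For a directed cycle $c$ of any length, the coordinates of $c'$ therefore sum to $|c|\ge|c'|$, which means that $c'\ge0$. By symmetry, $\gamma\mapsto\gamma'$ is an isomorphism of $Z_0$ onto $Z_0'$ that matches their cones of non-negative circulations.

The core remains strongly connected when one synapse $e$ is deleted. So there is a non-negative circulation that vanishes at $e$ and nowhere else in the core. Hence the facets of the real cone are the sets $\{\gamma_e=0\}$, one for each synapse of the core. The functional $\gamma\mapsto\gamma_e$ is the only one that vanishes on this facet, is non-negative on the cone and maps $Z_0$ onto~$\Z$. It follows that there is a bijection $e\mapsto e'$ between the synapses of the cores such that $\gamma'_{e'}=\gamma_e$ for all $\gamma\in Z_0$.

The undirected cycles are the minimal supports of non-zero circulations, so this bijection preserves them. By Whitney's theorem, it is induced by an isomorphism of the underlying multigraphs, which we use to identify the neurons.

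This isomorphism matches the recorded neurons. Indeed, by~\eqref{compare}, every directed cycle through neuron~1 of $\Net$ is sent to a cycle through the recorded neuron of~$\Net'$. But each neuron of $\Net$ other than neuron~1 is avoided by some such cycle, as the core remains strongly connected without it.

The signed indicator of an undirected cycle is a circulation in both networks. Hence the synapses of any one cycle either all keep their directions or all reverse them. Any two synapses of the core lie on a common cycle, so the same is true of the whole core. Neuron~1 has at least two presynaptic neurons in the core, and the core remains strongly connected without it. Lemma~\ref{Lem_rev} therefore excludes reversal, which proves~(a). Finally, $\sum_e\gamma_e(d_e'-d_e)=0$ on $Z_0$, which gives~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_main}, part (c)]
By (a) and (b), the two networks have the same echoes, at the same times. The coefficient $A$ in~\eqref{echo} is determined by $M$, so
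\[
\prod_e(\sgn w_e\,\sgn w_e')^{\gamma_e}=1
\]
for every echo~$\gamma$. The proof of Lemma~\ref{Lem_cyc} shows that the echoes generate $Z_0$, so this holds for all $\gamma\in Z_0$. Define $\sigma_i$ as the product of the signs $\sgn w_e\,\sgn w_e'$ along any path in the core from neuron~1 to~$i$. It does not depend on the path, and (c) follows.
\end{proof}

\begin{exam}
\label{Ex_gauge}
The shifts in (b) cannot be removed. Delay the whole spike train of each hidden neuron $i$ by a small amount~$\tau_i$. The result is the stationary version of the network whose kernels are translated so as to have the delays $d_e+\tau_i-\tau_j$, and the recorded train is unchanged.

Nor can (A4) simply be dropped. Take a hidden neuron $i$ with $r_i\equiv1$ and $W_{ii}=0$. Replace it with two copies that have the same incoming and outgoing synapses and the activation function $\varsigma_i/2$. The superposition of their spike trains behaves exactly as the original train did, so $M$ is unchanged. Condition (R) is preserved as well, but the number of neurons has changed.
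\end{exam}

\begin{exam}
Consider networks of excitatory and inhibitory neurons with a common synaptic kernel shape, $\epsilon_{ij}(t)=\epsilon(t-d_e)$, that satisfy (A1)--(A3). Suppose that the single-neuron parameters and the non-zero weights depend in a given way on the types of the neurons only. Connect each ordered pair independently with probability $p$, where $Np^2\ge2\ln N$, and draw the delays independently from a density.

Then (A4) holds almost surely. The reciprocal pairs form an undirected random graph with edge probability~$p^2$. With probability tending to one as $N\to\infty$, this graph is 3-connected~\cite{ER} and contains a triangle. On this event, Theorem~\ref{Thm_main} and Remark~\ref{Rem_Dale} apply. They show that every admissible strongly connected network of this form with the same $F$ has the same size, wiring and neuron types, and the same delays up to shifts. By Example~\ref{Ex_gauge}, the interval distribution of one neuron then determines the joint stationary distribution of all $N$ spike trains, up to renumbering and time shifts.
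\end{exam}

We do not know whether Theorem~\ref{Thm_main} holds for all strongly 3-connected cores with arbitrary rationally independent delays. The obstacle is that a competing network might explain an echo by a walk with sinks. Discontinuous refractory functions and the plastic synapses of~\cite{BDG} create further singularities and are not covered by our results.

\begin{thebibliography}{99}

\bibitem{AS} Albertini, F. and Sontag, E.D. (1993). For neural networks, function determines form. \emph{Neural Networks} \textbf{6}, 975--990.

\bibitem{Bat} Benjamini, I., Kozma, G., Lov\'asz, L., Romik, D. and Tardos, G. (2006). Waiting for a bat to fly by (in polynomial time). \emph{Combin. Probab. Comput.} \textbf{15}, 673--683.

\bibitem{BDG} Borovkov, K., Decrouez, G. and Gilson, M. (2014). On stationary distributions of stochastic neural networks. \emph{J. Appl. Probab.} \textbf{51}, 837--857.

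\bibitem{BM} Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} \textbf{24}, 1563--1588.

\bibitem{Bri} Brinkman, B.A.W., Rieke, F., Shea-Brown, E. and Buice, M.A. (2018). Predicting how and when hidden neurons skew measured synaptic interactions. \emph{PLoS Comput. Biol.} \textbf{14}, e1006490.

\bibitem{CV} Caporaso, L. and Viviani, F. (2010). Torelli theorem for graphs and tropical curves. \emph{Duke Math. J.} \textbf{153}, 129--171.

\bibitem{CP} Carlen, E.A. and Pardoux, \'E. (1990). Differential calculus and integration by parts on Poisson space. In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, Kluwer, 63--73.

\bibitem{CGP} Charitat, P., Geffray, S. and Pouzat, C. (2026). Simulation based inference of a simple neural network structure. arXiv:2604.18599.

\bibitem{DVJ} Daley, D.J. and Vere-Jones, D. (2003, 2008). \emph{An Introduction to the Theory of Point Processes}, Vols.~I and~II, 2nd edn. Springer.

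\bibitem{Die} Diestel, R. (2017). \emph{Graph Theory}, 5th edn. Springer.

\bibitem{ER} Erd\H{o}s, P. and R\'enyi, A. (1961). On the strength of connectedness of a random graph. \emph{Acta Math. Acad. Sci. Hungar.} \textbf{12}, 261--267.

\bibitem{Fef} Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} \textbf{10}, 507--555.

\bibitem{GS} Gutkin, B. and Smilansky, U. (2001). Can one hear the shape of a graph? \emph{J. Phys. A} \textbf{34}, 6061--6068.

\bibitem{Haw} Hawkes, A.G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} \textbf{58}, 83--90.

\bibitem{JH} Jin, S. and Huang, B. (2025). Causal structure learning in Hawkes processes with complex latent confounder networks. arXiv:2508.11727.

\bibitem{KN} Kurasov, P. and Nowaczyk, M. (2005). Inverse spectral problem for quantum graphs. \emph{J. Phys. A} \textbf{38}, 4901--4915.

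\bibitem{Ock} Ocker, G.K., Josi\'c, K., Shea-Brown, E. and Buice, M.A. (2017). Linking structure and activity in nonlinear spiking networks. \emph{PLoS Comput. Biol.} \textbf{13}, e1005583.

\bibitem{Oxl} Oxley, J. (2011). \emph{Matroid Theory}, 2nd edn. Oxford University Press.

\bibitem{Per} Pernice, V., Staude, B., Cardanobile, S. and Rotter, S. (2011). How structure determines correlations in neuronal networks. \emph{PLoS Comput. Biol.} \textbf{7}, e1002059.

\bibitem{Song} Song, S., Sj\"ostr\"om, P.J., Reigl, M., Nelson, S. and Chklovskii, D.B. (2005). Highly nonrandom features of synaptic connectivity in local cortical circuits. \emph{PLoS Biol.} \textbf{3}, e68.

\bibitem{SW} Su, Y. and Wagner, D.G. (2010). The lattice of integer flows of a regular matroid. \emph{J. Combin. Theory Ser. B} \textbf{100}, 691--703.

\bibitem{SRR} Sulem, D., Rivoirard, V. and Rousseau, J. (2021). Bayesian estimation of nonlinear Hawkes process. arXiv:2103.17164.

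\bibitem{TH} Tyrcha, J. and Hertz, J. (2013). Network inference with hidden units. arXiv:1301.7274.

\bibitem{VB} Vla\v{c}i\'c, V. and B\"olcskei, H. (2019). Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994.

\bibitem{Whi} Whitney, H. (1932). Congruent graphs and the connectivity of graphs. \emph{Amer. J. Math.} \textbf{54}, 150--168.

\end{thebibliography}

\end{document}
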